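\documentclass[12pt,onecolumn]{article}

\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{tikz}
\usepackage{natbib}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newenvironment{proof}{{\bf \emph{Proof.} }}{\hfill $\Box$ \par\medskip}

\begin{document}

\title{A Short Proof for the Choice of Weights in Indirect Elicitation with Two Sub-properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistical property such as variance can be estimated by fitting a parametric model with a weighted sum of proper losses, one for each sub-property that determines it. When the model is wrong, the estimate depends on the weights. For two sub-properties, the main theorem of Hu and Kash describes this dependence in three cases, according to the slopes of the model curve and of the contours of the target property. We give a short proof that treats the three cases together. The two extreme estimates and the true value form a triangle. In each case, some path along two of its sides meets every contour at most once, so the target property is monotone along that path. The proof uses only one-variable calculus and does not differentiate the link function. We also show by examples that the original statement needs absolute values when the slopes are negative, and that its claim of a finite positive best weight needs two premises that were left implicit.
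\end{abstract}

\section{Introduction}

Forecasts are often made for a summary of a random outcome, such as its mean or variance, and are then judged by a loss function. A loss is {\em strictly proper} if the true value of the summary is the only minimizer of its expectation \citep{savage,gneiting}. Variance has no such loss, but it is a function of two moments that do. Recovering a target property from {\em sub-properties} in this way is called indirect elicitation \citep{lambert,frongillo}.

Proper losses agree on the perfect forecast and may disagree on how to rank the others. \citet{merkle} studied this disagreement empirically, and \citet{fissler} studied which losses reward a forecast for moving towards the truth. In econometrics, the weights placed on misspecified moment conditions are known to change the quantity being estimated \citep{hall,andrews}. \citet{hukash} asked how the weights in a sum of proper losses affect the parametric estimate of a target property. Their Theorem 6.3 gives the answer for two sub-properties. As one weight grows, the error decreases, or increases, or first decreases and then increases, and a comparison of two slopes tells which.

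Their proof is the only one we know of, and it has two halves. The first shows that the fitted sub-properties move monotonically with the weight. We keep this decomposition and their argument for the first half. Most of their work is in the second half, which concerns the link function from the sub-properties to the target. They prove that the link is monotone in each coordinate (their Lemma B.1), apply the chain rule and implicit differentiation to follow it along the model (their Lemma B.2 and Theorem 6.2), and then locate the true value by a separate construction for each of the three cases (their Appendix B).

We replace the second half by one lemma, which rests on the fact that a continuous injective function on an interval is strictly monotone. Our results are the following.

\begin{itemize}
\item[(1)] We prove the theorem from two short lemmas (Section \ref{sec-analysis}). The original assumption that the link has partial derivatives is not needed.
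\item[(2)] We correct the statement where it cannot hold as printed. Its first two cases must be interchanged when both slopes are negative (Section \ref{sec-example}). In its third case, the claim of a finite positive best weight needs two premises that the original proof takes for granted (Appendix \ref{app-c}).
\item[(3)] We show that all the other conclusions remain true when the model cannot reach the true value of a sub-property. The original statement allows this situation, but its proof does not treat it.
\end{itemize}

\section{Preliminaries}

\subsection{Accuracy-rewarding losses}

A real-valued property $\hat r$ assigns a number $\hat r(\bm p)$ to each distribution $\bm p$ in a given class. For a loss $\ell$, we write $L(r;\bm p)=E_{X\sim \bm p}[\ell(r,X)]\in(-\infty,+\infty]$ for the expected loss of the report $r$.

\begin{definition}[\citealp{lambert}]
The loss is accuracy-rewarding for $\hat r$ if, for every $\bm p$, the function $L(r;\bm p)$ is strictly decreasing for $r\le \hat r(\bm p)$ and strictly increasing for $r\ge \hat r(\bm p)$.
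\end{definition}

\subsection{Models, links, and contours}

The target property is $\Gamma(\bm p)=t(\hat{\bm r}(\bm p))$, where $\hat{\bm r}=(\hat r_1,\hat r_2)$ is a pair of sub-properties and $t$ is the {\em link}. A parametric family $\{\bm q_\theta\}$ gives the {\em model curve} $\{\hat{\bm r}(\bm q_\theta)\}$, which is the graph $r_2=R(r_1)$ of a function on an interval $I$. The link is defined on a product of two intervals that contains the model curve and the true values.

A non-empty level set $\{t=t_0\}$ is a {\em contour}, and is written as a graph $r_2=T(r_1;t_0)$ over an interval that may depend on $t_0$.\footnote{For a link on the whole plane or an open rectangle, assumption (ii) below already forces the domain of each contour to be an interval. See Appendix \ref{app-domain}.}

\section{Main problem}

Let $L_1$ and $L_2$ be expected losses for the two sub-properties. The model is fitted by minimizing $c_1L_1+c_2L_2$, where $c_2\in(0,\infty)$ is fixed and $c_1$ varies. Only the ratio $\lambda=c_1/c_2$ matters, and we call it the weight.

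\begin{problem}\label{problem}
Fix $\bm p$, and write $\hat{\bm r}=\hat{\bm r}(\bm p)$ and $\Gamma=t(\hat{\bm r})$. For $x\in I$, let
\[
f(x)=L_1(x;\bm p),\qquad g(x)=L_2(R(x);\bm p).
\]
Suppose that $\lambda f+g$ has a minimizer on $I$ for each $\lambda\in[0,\infty]$, and let $x_\lambda$ be any one of them. Here $\lambda=0$ means minimizing $g$ alone, and $\lambda=\infty$ means minimizing $f$ alone. The estimate and its error are
\[
\gamma_\lambda=t(x_\lambda,R(x_\lambda)),\qquad e_\lambda=|\gamma_\lambda-\Gamma|.
\]
How do they vary with $\lambda$, and which weights are best, in the sense of minimizing $e_\lambda$?
\end{problem}

We work throughout under the assumptions of \citet[Theorem 6.3]{hukash}, with partial differentiability of $t$ omitted.
\begin{itemize}
\item[(i)] Both losses are accuracy-rewarding, and $R$ is differentiable and strictly monotone.
\item[(ii)] The link $t$ is continuous, and every contour is the graph of a differentiable monotone function $T(\cdot\,;t_0)$.
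\end{itemize}
We consider three cases. In each, the condition is required for all $r_1$ and $t_0$ at which $R'=R'(r_1)$ and $T'=T'(r_1;t_0)$ are both defined.
\begin{itemize}
\item[(a)] $R'T'>0$ and $|R'|<|T'|$.
\item[(b)] $R'T'>0$ and $|R'|>|T'|$.
\item[(c)] $R'T'<0$.
\end{itemize}
In terms of the ratio $\rho=T'/R'$, the cases are $\rho>1$, $0<\rho<1$, and $\rho<0$.

\section{A linear example \& observations}\label{sec-example}

Before the general analysis, we look at an instance that can be solved by hand. Let the sub-properties be the two coordinates of the mean of $X\in\mathbb R^2$, each with the squared loss. Take $R(x)=mx$ on $I=\mathbb R$, $t(\bm r)=r_2-kr_1$, and $\hat{\bm r}=(1,0)$, where $m,k\ne0$. Then $R'=m$ and $T'=k$. Minimizing $\lambda(x-1)^2+m^2x^2$ gives
\[
x_\lambda=\frac{\lambda}{\lambda+m^2},\qquad \gamma_\lambda-\Gamma=(1-x_\lambda)\,k+x_\lambda\, m .
\]
So the signed error moves from $k$ to $m$. It shrinks in case (a), grows in case (b), and passes through zero in case (c).

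\begin{remark}\label{remark-sign}
\citet{hukash} state (a) and (b) with $R'<T'$ and $R'>T'$. For positive slopes, which is the situation their proof works out, these are our conditions. For negative slopes the printed version is false. With $(m,k)=(-2,-1)$ we have $R'<T'$, yet the error rises from $1$ to $2$. With $(m,k)=(-1,-2)$ we have $R'>T'$, yet it falls from $2$ to $1$.
\end{remark}

\section{Analysis for 2-D cases}\label{sec-analysis}

We now show that every instance behaves like the example. We first follow the fitted sub-properties, then the link, and finally put the two together.

Let $a=x_0$ and $b=x_\infty$, and let $J$ be the closed interval with these endpoints, in either order. By (i), $b$ is the point of $I$ nearest to $\hat r_1$, and $R(a)$ is the point of the interval $R(I)$ nearest to $\hat r_2$. Moreover, $f$ strictly increases as $x$ moves away from $b$ in either direction, and $g$ strictly increases as $x$ moves away from $a$.

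\subsection{Movement of the sub-properties}

The monotonicity argument in the next lemma is that of \citet[Lemma 5.1 and Theorem 6.1]{hukash}. Its two steps are standard in multi-objective optimization \citep{ehrgott} and comparative statics \citep{topkis}.

\begin{lemma}\label{lemma-move}
As $\lambda$ increases, $x_\lambda$ moves monotonically in $J$ from $a$ to $b$. It tends to $a$ as $\lambda\to0$ and to $b$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
A point outside $J$ is worse in both losses than the nearer end of $J$, so $x_\lambda\in J$. We may thus assume $a\ne b$. Being strictly monotone on $J$, both losses are finite in its interior, and hence also at $x_\lambda$ for $0<\lambda<\infty$.

For $0<\lambda<\mu<\infty$, adding the inequalities
\[
\lambda f(x_\lambda)+g(x_\lambda)\le\lambda f(x_\mu)+g(x_\mu),\qquad
\mu f(x_\mu)+g(x_\mu)\le\mu f(x_\lambda)+g(x_\lambda)
\]
gives $f(x_\mu)\le f(x_\lambda)$. So $x_\mu$ is at least as close to $b$ as $x_\lambda$ is.

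For the first limit, take any $y\in J\setminus\{a\}$ and any $z$ strictly between $a$ and $y$. For small $\lambda>0$, optimality gives $g(x_\lambda)\le g(z)+\lambda(f(z)-f(b))<g(y)$, so $x_\lambda$ lies between $a$ and $y$. The second limit follows in the same way from the objective $f+g/\lambda$.
\end{proof}

\subsection{Movement of the target property}

Suppose that $a\neq b$, and define
\[
A=(a,R(a)),\qquad B=(b,R(b)),\qquad C=(b,R(a)).
\]
These points are the vertices of a triangle whose sides are the arc $AB$ of the model curve, the vertical segment $BC$, and the horizontal segment $CA$. See Figure \ref{fig-triangle}.

We say that the model {\em meets both axes} through $\hat{\bm r}$ if $\hat r_1\in I$ and $\hat r_2\in R(I)$, that is, if $C=\hat{\bm r}$. This is automatic when $I$ is open. In that case $R(I)$ is open too, and an open interval has no point nearest to a point outside it.

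\begin{figure}[!htbp]
\centering
\begin{tikzpicture}
\draw[very thick] (0,0) .. controls (1.2,1.4) and (2.8,2.2) .. (4.5,2.6);
\draw (0,0) -- (4.5,0) -- (4.5,2.6);
\fill (0,0) circle (2pt) node[below left] {$A$};
\fill (4.5,2.6) circle (2pt) node[above right] {$B$};
\fill (4.5,0) circle (2pt) node[below right] {$C$};
\node[above left] at (2.05,1.7) {$h_C=0$};
\node[below] at (2.25,0) {$h_B=0$};
\node[right] at (4.5,1.3) {$h_A=0$};
\end{tikzpicture}
\caption{The fitted point moves along the bold arc from $A$ to $B$. The corner $C$ is the true value $\hat{\bm r}$ when the model meets both axes.}
\label{fig-triangle}
\end{figure}

\begin{lemma}\label{lemma-triangle}
The link $t$ is strictly monotone along the path $A\to B\to C$ in case (a), along $B\to A\to C$ in case (b), and along $A\to C\to B$ in case (c). In all three cases it is strictly monotone along the arc $AB$.
\end{lemma}

\begin{proof}
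We work in the strip $r_1\in J$, with a curved version of barycentric coordinates:
\[
h_A(\bm r)=R(b)-R(r_1),\qquad h_B(\bm r)=r_2-R(a),\qquad h_C(\bm r)=R(r_1)-r_2 .
\]
Let $\delta=R(b)-R(a)$. For each vertex $V$, the function $h_V$ vanishes on the opposite side, and runs monotonically from $0$ to $\delta$ along either side leading to $V$. So along a path $U\to V\to W$ made of two sides, $h_U$ runs from $\delta$ to $0$ while $h_W$ runs from $0$ to $\delta$. Any two points $P,Q$ of this path therefore satisfy
\begin{equation}\label{eq-opposite}
\big(h_U(P)-h_U(Q)\big)\big(h_W(P)-h_W(Q)\big)\le0 .
\end{equation}

Along a contour, on the other hand,
\[
\frac{d}{dr_1}(h_A,h_B,h_C)=R'\cdot(-1,\ \rho,\ 1-\rho).
\]
The factor $R'$ has a constant sign, and the last vector has signs $(-,+,-)$ in case (a), $(-,+,+)$ in case (b), and $(-,-,+)$ in case (c). In each case, the two equal signs belong to the endpoints $U,W$ of the stated path. Hence $h_U$ and $h_W$ are strictly monotone in the same direction along a contour, and two distinct points of a contour violate (\ref{eq-opposite}).

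The path thus meets each contour at most once. So does the arc $AB$, because $h_C$ vanishes on it and is strictly monotone along each contour. Along either curve, $t$ is a continuous injective function on an interval, and so it is strictly monotone.
\end{proof}

\subsection{The main theorem}

We can now read off Theorem 6.3 of \citet{hukash}.

\begin{theorem}\label{theorem-main}
In Problem \ref{problem}, assume (i), (ii), and one of the cases (a), (b), (c). For every $\bm p$ and every choice of minimizers, $\gamma_\lambda$ is monotone in $\lambda$, and the corresponding statement below holds.
\begin{itemize}
\item[(a)] The error is non-increasing in $\lambda$, so $\lambda=\infty$ is a best weight.
\item[(b)] The error is non-decreasing in $\lambda$, so $\lambda=0$ is a best weight.
\item[(c)] The range $[0,\infty]$ splits into two consecutive intervals, one possibly empty, such that the error is non-increasing on the first and non-decreasing on the second. If the model meets both axes, then both intervals meet $(0,\infty)$, and whenever a best weight exists there is one in $(0,\infty)$.
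\end{itemize}
\end{theorem}

\begin{proof}
If $a=b$, then $\gamma_\lambda$ is constant and all claims are trivial. Otherwise $\gamma_\lambda$ moves monotonically from $t(A)$ to $t(B)$ by the two lemmas. Replacing $t$ by $-t$ changes neither the contours nor the errors, so we may assume $t(B)>t(C)$. Lemma \ref{lemma-triangle} then gives
\[
\text{(a) } t(A)>t(B)>t(C),\qquad
\text{(b) } t(B)>t(A)>t(C),\qquad
\text{(c) } t(B)>t(C)>t(A).
\]

In case (c), take the intervals $\{\lambda:\gamma_\lambda<\Gamma\}$ and $\{\lambda:\gamma_\lambda\ge\Gamma\}$. If the model meets both axes, then $t(A)<\Gamma<t(B)$. By the limits in Lemma \ref{lemma-move}, the first interval contains all small weights and the second all large ones. These weights are no worse than $0$ and $\infty$ respectively, which proves (c).

In cases (a) and (b), the claims follow from the displayed orders as soon as $\Gamma\le t(C)$. If the model meets both axes, then $\Gamma=t(C)$ and we are done.

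It remains to rule out $\Gamma>t(C)$ in these two cases when the model misses an axis. If it held, some level just above $t(C)$ would be attained both at a point $P\neq C$ of the segment $CB$ and at a point $Q$ of the segment from $C$ to $\hat{\bm r}$. By the nearest-point description of $b$ and $R(a)$, the difference $Q_1-P_1$ is zero or has the sign of $b-a$, while $Q_2-P_2$ has the sign of $R(a)-R(b)$. So the chord $PQ$ is vertical or has a slope of sign opposite to $R'$. This is impossible, because the contour through $P$ and $Q$ is the graph of a monotone function whose derivative at $b$ has the sign of $R'$.
\end{proof}

\begin{remark}
The original part (c) concludes that the best weight is finite and positive. Its proof takes for granted that the model meets both axes and that a best weight exists, and under these premises Theorem \ref{theorem-main} gives that conclusion. Appendix \ref{app-c} shows that neither premise can be dropped. Monotonicity in $\lambda$ has to be understood weakly, since $x_\lambda$ may stay in place. By Lemma \ref{lemma-triangle}, the estimate changes strictly whenever $x_\lambda$ moves.
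\end{remark}

\subsection{Correspondence to the variance examples}

For variance, take $t(\bm r)=r_2-r_1^2$ on $r_1>0$. If the model distribution with mean $x$ has variance $v(x)$, then $R(x)=x^2+v(x)$, so $T'=2x$ and $R'=2x+v'(x)$. Cases (a), (b), and (c) become $-2x<v'<0$, $v'>0$, and $v'<-2x$. The Poisson, chi-squared, exponential, and fixed-shape Gamma families all have $v'>0$. For them it is best to put zero weight on the first moment, in agreement with the simulations of \citet{hukash}.

\section{Conclusions}

We have given a short proof of the theorem of Hu and Kash on the choice of weights for two sub-properties. Its three cases correspond to the three ways of choosing two sides of a triangle. The slope condition selects a pair of sides that no contour meets twice, and continuity then orders the values of the link along them. One argument thus gives both the monotonicity of the estimate and its position relative to the true value.

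\section{Discussion}

Our proof does not compute the turning point in case (c), which depends on the losses. It is also specific to two sub-properties. There the fitted point stays on one fixed arc for all accuracy-rewarding losses. With more sub-properties the model is a surface, the route taken across it depends on the losses, and Lemma \ref{lemma-move} no longer describes that route.

\appendix

\section{The two premises in case (c)}\label{app-c}

This appendix is not used in the proof of Theorem \ref{theorem-main}. In both examples, the distributions are finitely supported, $\hat{\bm r}$ is the mean of $X=(X_1,X_2)$, and the model consists of the point masses on the graph of $R$. Both satisfy every stated hypothesis of \citet[Theorem 6.3(c)]{hukash}.

\subsection{A model that misses an axis}

Let $R(x)=x$ on $I=[-1,0]$, $t(\bm r)=r_1+r_2$, and $\hat{\bm r}=(2,-1)$. Use the squared loss for $r_2$ and the loss $3r_1^4-4r_1^3X_1$ for $r_1$. The latter is accuracy-rewarding, since its expectation has derivative $12r_1^2(r_1-\hat r_1)$. Minimizers always exist by compactness.

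The error is $e_\lambda=1-2x_\lambda$, and $x_\infty=0$. For finite $\lambda$, the derivative of $\lambda f+g$ at $0$ equals $2$, so $x_\lambda<0$. Hence $\lambda=\infty$ is the only best weight.

\subsection{Existence of a best weight}

Let the outcomes lie in $(0,\infty)^2$, and use squared losses. Take $R(x)=1/x$ on $I=(0,\infty)$ and $t(\bm r)=2r_2-r_1$. Minimizers exist for every $\bm p$ and $\lambda$, because the model meets both axes and, for $0<\lambda<\infty$, the objective tends to infinity at both ends of $I$.

Now let $\hat{\bm r}=(3,3)$, so that $a=1/3$ and $b=3$. Up to a constant, the objective at $\lambda=1$ is
\[
(x-3)^2+(1/x-3)^2=(x+1/x-3)^2+7,
\]
with the two minimizers $u_\pm=(3\pm\sqrt5)/2$. Lemma \ref{lemma-move} applies to either choice, so $x_\lambda\le u_-$ for $\lambda<1$ and $x_\lambda\ge u_+$ for $\lambda>1$. The first inequality is strict, because the derivative of $\lambda f+g$ at $u_-$ is $2(\lambda-1)(u_--3)\neq0$. As $\lambda\uparrow1$, the limit of $x_\lambda$ is a minimizer for $\lambda=1$, so it equals $u_-$.

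The signed error $2/x-x-3$ is strictly decreasing in $x$. It equals $(3\sqrt5-3)/2$ at $u_-$ and $-(3\sqrt5+3)/2$ at $u_+$. If the tie at $\lambda=1$ is broken in favor of $u_+$, then the infimum of the errors is $(3\sqrt5-3)/2$, and no weight attains it.

For finite continuous losses, tie-breaking is the only obstacle. Suppose that the model meets both axes, and let $\lambda_0\in(0,\infty)$ separate the two intervals in Theorem \ref{theorem-main}(c). Passing to the limit in the optimality inequality shows that both one-sided limits of $x_\lambda$ at $\lambda_0$ are minimizers for $\lambda_0$. The error at each limit is a lower bound for all errors on its side of $\lambda_0$. Choosing the better limit as $x_{\lambda_0}$ therefore makes $\lambda_0$ a best weight. In particular, $\lambda_0$ is a best weight whenever its minimizer is unique.

\section{Domains of the contours}\label{app-domain}

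Suppose that $t$ satisfies (ii) on an open rectangle, possibly the whole plane. We check that the domain $D$ of $T(\cdot\,;t_0)$ must be an interval.

Since every contour is a graph, $t$ is injective, and hence strictly monotone, on each vertical line. So $t-t_0$ has opposite signs just above and just below a point of the contour. These signs persist on nearby vertical lines, which shows that $D$ is open. For $x<y$ in $D$, monotonicity confines the part of the contour over $[x,y]$ to a compact box inside the rectangle. That part is compact by continuity of $t$, so its projection $D\cap[x,y]$ is closed. This set is non-empty, open, and closed in $[x,y]$, and so it equals $[x,y]$.

\end{document}
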